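# Levitin–Polyak Well-Posedness of Generalized Vector Quasivariational Inequalities without Compactness: A Sharp Perturbation Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a generalized vector quasivariational inequality on a convex weak\* compact subset of a separable dual space $V^*$ can be from a well-posed one. The failure of the classical compactness hypotheses is measured by a modulus $\omega$. Suppose that the data are normalized, $V$ is asymptotically $r$-smooth, and the $\ell_r$ norm of $(\omega(2^{-k}))_k$ is small. Then adding the subdifferential of a seminorm, bounded by a multiple of that norm, makes the problem solvable and Levitin–Polyak well-posed. Functional constraints are allowed whenever they leave a solution. In $\ell_p$ and $L_p$, $1<p<\infty$, with the appropriate $r$, the summability condition is necessary, and for doubling moduli the size of the perturbation is optimal up to a constant. For the class of problems with a small constant modulus, which includes those with suitable monotone operators and Hausdorff-contractive constraints, such a principle holds if and only if $V$ embeds into $c_0$.

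## 1. Introduction

Vector variational inequalities go back to Giannessi [1], and inequalities whose constraint set depends on the unknown go back to Bensoussan and Lions [2]. Apart from order methods, existence theory for the latter in infinite dimensions follows two routes. The first, due to Mosco [3], asks that the constraint map be continuous along weakly convergent sequences. It can be combined with pseudomonotonicity in the sense of Brézis [4]; see Kanzow and Steck [5]. The second is the contraction principle, which requires a strongly monotone Lipschitz operator on a Hilbert space and Lipschitz dependence of the *projections* onto the constraint sets [6, 7]. Condensing constraint maps have also been used [8], but their values are relatively compact. These results do not cover a constraint map with noncompact values that is merely a Hausdorff contraction, or one that violates Mosco's condition by a small amount.

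Well-posedness in the sense of Tykhonov [9] and of Levitin and Polyak [10] asks in addition that approximate solutions cluster at exact ones. Peng and Liu [11] formulated four versions of it for generalized vector quasivariational inequalities. They gave a test of Furi–Vignoli type [12], which is informative once the approximate solution sets are known to be nonempty. Their sufficient conditions assume solvability and the norm compactness of certain level sets. For minimization problems such assumptions can be avoided, since small perturbations produce well-posedness by the principles of Stegall [13] and Deville, Godefroy and Zizler [14]; see [15] for vector optimization. For monotone inequalities with a fixed constraint set there is Browder's regularization [16]. A quasivariational inequality has in general neither a potential nor a monotone structure, and we know of no corresponding principle for it beyond the classical hypotheses.

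This paper proves such a principle and determines its limits. Section 2 introduces a modulus $\omega$ that measures, scale by scale, how much the data violate the conditions of Mosco and Brézis. In Section 3 we treat normalized problems in the dual of an asymptotically $r$-smooth space, with $\|\omega\|_r$ small. We construct a seminorm of size $O(\|\omega\|_r)$ that makes the problem solvable and well-posed, with an explicit bound on the Kuratowski measure of the approximate solution sets. In Section 4 we show that, when the predual contains $\ell_r$, neither the exponent nor (for doubling moduli) the order of this bound can be improved. We then prove that the principle holds for constant moduli exactly when the predual embeds into $c_0$. The counterexamples exclude every perturbation below the stated size, whatever its form and whatever the number of criteria.

Several ideas are borrowed. Adding one regularizer per scale is reminiscent of recursive regularization in optimization (see [17]). The use of a ray going to infinity to remove solutions is Klee's [18], and the envelope in Lemma 4.2 is of McShane type. The derivation in Lemma 4.1 is a dual relative of Szlenk's [19], and the passage from trees to arrays there is in the spirit of [20]. The one deep result we quote is the renorming characterization of subspaces of $c_0$ by Godefroy, Kalton and Lancien [21].

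## 2. Preliminaries

Throughout, $V\ne\{0\}$ is a real Banach space whose dual $X=V^*$ is separable. We regard $V$ as a subspace of $X^*$ and write $x_n\rightharpoonup x$ for weak\* convergence in $X$. The distance to a set $D$ is $d_D$, the Kuratowski measure of noncompactness is $\mu$, and $\sigma_G(x)=\sup_{v\in G}\langle v,x\rangle$ for $G\subset V$.

Let $Y$ be a Banach space ordered by a closed convex cone $C\neq Y$, and fix $e\in\operatorname{int}C$. The set
$$C^{*0}=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$$
is nonempty and weak\* compact. Let $X_1\subset X$, $T:X_1\to2^{L(X,Y)}$ and $S:X_1\to2^{X_1}$. Let $g$ be a continuous map from $X_1$ to a metric space, let $K$ be a closed subset of that space, and put $X_0=g^{-1}(K)$. The problem of [11] is to find $x\in X_0$ and $z\in T(x)$ with
$$x\in S(x),\qquad \langle z,y-x\rangle\notin-\operatorname{int}C\quad\forall y\in S(x).\tag{GVQVI}$$

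For $\epsilon\ge0$, let $\Omega(\epsilon)$ be the set of $x\in X_1$ such that $x\in S(x)$ and some $z\in T(x)$ satisfies
$$\langle z,y-x\rangle+\epsilon e\notin-\operatorname{int}C\quad\forall y\in S(x).\tag{2.1}$$
The solution set is $\Omega(0)\cap X_0$. The *criteria* at $x$ are the elements of
$$\Lambda(x)=\{\lambda\circ z:\lambda\in C^{*0},\ z\in T(x)\}\subset X^*.$$

**Definition 2.1.** A sequence $x_n\in\Omega(\epsilon_n)$ with $\epsilon_n\to0$ is *LP approximating* if $d_{X_0}(x_n)\to0$ or $d_K(g(x_n))\to0$. (GVQVI) is *LP well-posed* if it has a solution and every LP approximating sequence has a subsequence converging in norm to a solution.

This property implies all four types of well-posedness defined in [11].

**Lemma 2.2.** (i) *If $S(x)$ is nonempty and convex, then (2.1) holds if and only if some $\lambda\in C^{*0}$ satisfies $\langle\lambda\circ z,y-x\rangle\ge-\epsilon$ for all $y\in S(x)$.*

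(ii) *If $x_m\rightharpoonup x$ and $E\subset X$ is a finite-dimensional subspace, then $\limsup\|x_m-x\|\le2\limsup d_E(x_m)$. The same holds with lower limits.*

*Proof.* For (i), separate the convex set $\langle z,S(x)-x\rangle+\epsilon e$ from the open cone $-\operatorname{int}C$. The converse is immediate. For (ii), pass to a subsequence along which both quantities converge and nearest points of $x_m$ in $E$ converge to some $y$. Then $\|x-y\|\le\lim\|x_m-y\|=\lim d_E(x_m)$, and the triangle inequality applies. ∎

**Definition 2.3.** The problem is *normalized* if the following hold.

- (A1) $X_1$ is nonempty, convex and weak\* compact, with diameter at most $1$.
- (A2) $T$ is norm upper semicontinuous with nonempty compact convex values, and all criteria have norm at most $1$.
- (A3) $S$ has nonempty closed convex values, and $x\mapsto d_{S(x)}(y)$ is norm continuous for each $y\in X_1$.

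A nondecreasing function $\omega:(0,1]\to(0,\infty)$ is a *defect modulus* of the problem if, whenever $0<\rho\le1$ and
$$x_n\rightharpoonup x\ \text{ in }X_1,\qquad\limsup\|x_n-x\|\le\rho,\tag{2.2}$$
we have
$$\limsup\,\langle u_n,x-x_n\rangle\le\rho\,\omega(\rho)\quad\text{for all choices }u_n\in\Lambda(x_n),\tag{2.3}$$
$$\limsup\,\big[d_{S(x_n)}(x)-d_{S(x_n)}(x_n)\big]\le\rho\,\omega(\rho).\tag{2.4}$$

We put $\omega_k=\omega(2^{-k})$ and $\|\omega\|_r=\|(\omega_k)_{k\ge0}\|_{\ell_r}$. For $r<\infty$, this is finite exactly when $\int_0^1\omega(\rho)^r\,d\rho/\rho<\infty$. The bounds $1$ in (A1) and (A2) can be arranged by scaling.

**Proposition 2.4.** (i) *Let $T$ be $C$-monotone, that is, $\langle z-z',x-x'\rangle\in C$ for $z\in T(x)$ and $z'\in T(x')$. Suppose each $z\in T(x)$ is weak\*-to-norm sequentially continuous, which is automatic if $X$ is reflexive and $\dim Y<\infty$. Then (2.3) holds for every $\omega$.*

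(ii) *Assume (A1), and let $S$ have nonempty weak\* closed convex values. Suppose that (2.2) implies, with $\theta=\rho\,\omega(\rho)/2$,*

- (M1) $\limsup d_{S(x_n)}(y)\le\theta$ *for every* $y\in S(x)$;
- (M2) $d_{S(x)}(y)\le\theta$ *whenever* $y_n\in S(x_n)$ *and* $y_n\rightharpoonup y$.

*Then (A3) and (2.4) hold.*

*Proof.* (i) Fix $z\in T(x)$. If $u_n=\lambda_n\circ z_n$, then $\langle u_n,x-x_n\rangle\le\lambda_n\langle z,x-x_n\rangle\to0$.

(ii) By (M1), $\limsup d_{S(x_n)}(y)\le d_{S(x)}(y)+\theta$ for all $y$. If $y_n\rightharpoonup y$, apply (M2) to a weak\* convergent subsequence of nearest points of $y_n$ in $S(x_n)$. This gives $d_{S(x)}(y)\le\liminf d_{S(x_n)}(y_n)+\theta$. Taking $y_n=x_n$ yields (2.4). Taking $y_n=y$ and letting $\rho\to0$ yields (A3). ∎

With $\theta=0$, conditions (M1) and (M2) are Mosco's hypothesis. A map with weak\* closed convex values that is $L$-Lipschitz in the Hausdorff metric satisfies them with $\omega\equiv2L$. Rounding its values gives a much better modulus.

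**Example 2.5.** Let $X$ be a Hilbert space and $S(x)=S_0(x)+\delta B_X$, where $S_0$ has nonempty closed convex values and is $L$-Lipschitz, with $L,\delta\in(0,1]$. Then (2.4) holds with
$$\omega(\rho)=2\min\{L,\sqrt{L\rho/\delta}\},\qquad\|\omega\|_2\le2L\sqrt{3+\log_2(1/(L\delta))}.$$
Only the case $\rho<L\delta$ needs proof. Let $a_n=x-P_{S_0(x_n)}x$, $a=x-P_{S_0(x)}x$ and $h_n=L\|x_n-x\|$, where $P$ denotes metric projection. Adding the two projection inequalities gives $\|a_n-a\|^2\le h_n(2\|a_n\|+h_n)$. If $\|a_n\|\le\delta$, the bracket in (2.4) is nonpositive. Otherwise convexity bounds it, for large $n$, by
$$\langle a_n,x-x_n\rangle/\|a_n\|\le\sqrt{3h_n/\delta}\,\|x_n-x\|+o(1).$$

**Definition 2.6.** Let $1\le r\le\infty$ and $c>0$. The space $V$ is *asymptotically $r$-smooth with constant $c$* if it has an equivalent norm $|\cdot|\ge\|\cdot\|$ such that
$$\limsup|v+w_n|\le\big\|\big(|v|,\ c\limsup\|w_n\|\big)\big\|_{\ell_r^2}\tag{2.5}$$
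for every $v\in V$ and every weakly null sequence $(w_n)$.

Every $V$ has this property with $r=1$. Hilbert spaces have it with $r=2$, the space $\ell_q$ with $r=q$, and $c_0$ with $r=\infty$, in each case with $c=1$. It passes to subspaces and, with a change of $c$, to isomorphic spaces. For $1<q<\infty$, the space $L_q[0,1]$ has it with $r=\min\{q,2\}$. This follows from the inequality $\|v+w\|^r\le\|v\|^r+\langle j(v),w\rangle+c^r\|w\|^r$, where $j$ is the derivative of $\|\cdot\|^r$ [22].

Finally, given an increasing sequence $(E_n)_{n\ge0}$ of finite-dimensional subspaces with dense union in $X$, we write
$$B_n=\{v\in V:\|v\|\le1,\ v|_{E_n}=0\}.$$
Then $\sigma_{B_n}=d_{E_n}$, and every sequence $v_n\in B_n$ is weakly null.

## 3. Criteria for LP Well-Posedness of Perturbed Problems

For a continuous seminorm $\psi$ on $X$, let (GVQVI)$_\psi$ be the problem with operator
$$T_\psi(x)=\{z+\langle p,\cdot\rangle e:\ z\in T(x),\ p\in\partial\psi(x)\},$$
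and let $\Omega_\psi(\epsilon)$ be its approximate solution sets. Its criteria at $x$ form the set $\Lambda(x)+\partial\psi(x)$.

In this section the problem is normalized and has defect modulus $\omega$. We choose $(E_n)$ so that $E_0$ meets $X_1$ and $\bigcup_n(X_1\cap E_n)$ is dense in $X_1$. We use the function
$$\Phi(x,u,y)=\langle u,y-x\rangle+3d_{S(x)}(y)-3d_{S(x)}(x),$$
which is $4$-Lipschitz in $y$ when $u\in\Lambda(x)$.

**Lemma 3.1.** *Let $0<\rho\le1$. Let $D\subset X_1$ be a set in which every weak\* convergent sequence satisfies (2.2), and let $G\subset V$ be nonempty and bounded. Then there are a nonempty finite set $F\subset G$ and an integer $n$ with the following property. For all $x\in D$ and $u\in\Lambda(x)$, some $y\in X_1\cap E_n$ satisfies*
$$\Phi(x,u,y)+\sigma_G(y)-\sigma_F(x)\le5\rho\,\omega(\rho).\tag{3.1}$$
*The property persists when $F\subset G$ and $n$ are enlarged.*

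*Proof.* Let $(F_m)$ be increasing nonempty finite sets whose union is dense in $G$. Suppose the property fails for every pair $(F_m,m)$, with witnesses $x_m$ and $u_m$. Along a subsequence, $x_m\rightharpoonup x\in X_1$. Choose $y_m\in X_1\cap E_m$ with $y_m\to x$ in norm. By (2.3) and (2.4),
$$\limsup\Phi(x_m,u_m,y_m)\le4\rho\,\omega(\rho).$$
Also $\lim\sigma_G(y_m)=\sigma_G(x)\le\liminf\sigma_{F_m}(x_m)$. So $y_m$ satisfies (3.1) for large $m$, a contradiction. ∎

**Theorem 3.2.** *Let $V$ be asymptotically $r$-smooth with constant $c$. Let (GVQVI) be normalized, with a defect modulus satisfying $25c\|\omega\|_r\le1$. Then there is a weak\* lower semicontinuous seminorm $\psi$ such that*
$$\psi(x)\le25c\,\|\omega\|_r\,\|x\|\quad\forall x\in X\tag{3.2}$$
*and the following hold.*

(a) *The set $\Omega_\psi(0)$ is nonempty.*

(b) *If $k\ge0$ and $\epsilon\le2^{-k}\omega_k$, then $\mu(\Omega_\psi(\epsilon))\le2^{-k-1}$.*

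(c) *Every sequence $x_m\in\Omega_\psi(\epsilon_m)$ with $\epsilon_m\to0$ has a subsequence converging in norm to a point of $\Omega_\psi(0)$.*

*Consequently (GVQVI)$_\psi$ is LP well-posed for every functional constraint with $X_0\cap\Omega_\psi(0)\ne\emptyset$, in particular whenever $X_0$ contains the fixed points of $S$. The seminorm can be chosen to vanish on any prescribed finite-dimensional subspace.*

*Proof.* We may assume that $E_0$ contains the prescribed subspace.

*Step 1: construction of $\psi$.* Start with $G_0=\{0\}$, $D_0=X_1$ and $n_0=0$. Suppose we have a bounded symmetric set $G_k\subset V$ and a set $D_k$ in which weak\* convergent sequences satisfy (2.2) with $\rho=2^{-k}$. Apply Lemma 3.1 to obtain a symmetric finite set $F_k\subset G_k$ and an integer $n_{k+1}>n_k$. Put
$$G_{k+1}=G_k\cup\big(F_k+24\omega_kB_{n_{k+1}}\big),\qquad D_{k+1}=\{x\in X_1:d_{E_{n_{k+1}}}(x)\le2^{-k-2}\}.$$
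By Lemma 2.2(ii), the construction can continue.

Let $R_k=\sup_{v\in G_k}|v|$. The set $F_k$ is finite and is fixed before $n_{k+1}$ is enlarged. By (2.5), we may therefore take $n_{k+1}$ so large that
$$R_{k+1}\le\|(R_k,24c\,\omega_k)\|_{\ell_r^2}+2^{-k-1}c\,\omega_0.$$
Minkowski's inequality and induction give $R_k\le25c\|\omega\|_r$ for all $k$. Hence $\psi=\sup_k\sigma_{G_k}$ is a weak\* lower semicontinuous seminorm satisfying (3.2). In particular, $\psi$ is $1$-Lipschitz.

For $j\ge k$, each vector in $G_{j+1}$ agrees on $E_{n_{k+1}}$ with a vector in $G_j$. Thus
$$\psi=\sigma_{G_k}\ \text{ on }E_{n_{k+1}},\qquad\psi\ge\sigma_{F_k}+24\omega_k\,d_{E_{n_{k+1}}}\ \text{ on }X.\tag{3.3}$$
The case $k=0$ shows that $\psi$ vanishes on $E_0$.

*Step 2: localization.* Call $x\in X_1$ *$(\epsilon,n)$-optimal* if some $u\in\Lambda(x)$ satisfies
$$\Phi(x,u,y)+\psi(y)-\psi(x)\ge-\epsilon\quad\forall y\in X_1\cap E_n.\tag{3.4}$$
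We claim that such a point lies in $D_{k+1}$ if $\epsilon\le2^{-k}\omega_k$ and $n\ge n_{k+1}$.

Suppose $x\in D_j$ for some $j\le k$. Take the point $y$ supplied by Lemma 3.1 at stage $j$. Combining (3.1), (3.3) and (3.4) gives
$$24\omega_j\,d_{E_{n_{j+1}}}(x)\le5\cdot2^{-j}\omega_j+\epsilon\le6\cdot2^{-j}\omega_j.$$
So $x\in D_{j+1}$. Since $x\in D_0$, the claim follows. Note also that $\mu(D_{k+1})\le2^{-k-1}$.

*Step 3: passage to the limit.* Let $x_m$ be $(\epsilon_m,m)$-optimal with $\epsilon_m\to0$, and let $u_m=\lambda_m\circ z_m$ be the corresponding criteria. By Step 2, the sequence $(x_m)$ is relatively norm compact. By (A2), along a subsequence $x_m\to x$ and $z_m\to z\in T(x)$.

Let $\lambda$ be a weak\* cluster point of the corresponding $\lambda_m$, and put $u=\lambda\circ z$. By (A3) and density,
$$\Phi(x,u,y)+\psi(y)-\psi(x)\ge0\quad\forall y\in X_1.$$
For $y\in S(x)$ this gives $3d_{S(x)}(x)\le2\|y-x\|$, so $x\in S(x)$. Therefore $x$ minimizes $u+\psi$ over $S(x)$. By the sum rule for subdifferentials, some $p\in\partial\psi(x)$ satisfies $\langle u+p,y-x\rangle\ge0$ on $S(x)$. Lemma 2.2(i) now gives $x\in\Omega_\psi(0)$.

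*Step 4: proof of (b) and (c).* Let $x\in\Omega_\psi(\epsilon)$. By Lemma 2.2(i) and the subgradient inequality, some $u\in\Lambda(x)$ satisfies
$$\langle u,y-x\rangle+\psi(y)-\psi(x)\ge-\epsilon\quad\forall y\in S(x).$$
The left side is $2$-Lipschitz in $y$, and $x\in S(x)$. Hence $x$ is $(\epsilon,n)$-optimal for every $n$. Steps 2 and 3 give (b) and (c).

*Step 5: proof of (a).* Fix $\lambda\in C^{*0}$ and $n$, and put $Q=X_1\cap E_n$. The set $Q\times\overline{\operatorname{conv}}\,T(Q)$ is compact and convex. On it, the map
$$(x,z)\mapsto\operatorname*{argmin}_{y\in Q}\big\{\langle\lambda\circ z,y\rangle+3d_{S(x)}(y)+\psi(y)\big\}\times T(x)$$
has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point, and hence a $(0,n)$-optimal point. Step 3 gives (a).

Finally, if an LP approximating sequence converges, its limit lies in $X_0$, because $g$ is continuous and $K$ is closed. The assertion on well-posedness thus follows from (c). ∎

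**Corollary 3.3.** *Let (GVQVI) be normalized, with $X_0=X_1$ and $T$ as in Proposition 2.4(i).*

(i) *Let $X=\ell_1=c_0^*$. Let $S$ have weak\* closed values and be $L$-Lipschitz, where $0<L\le1/50$. Then some seminorm $\psi\le50L\|\cdot\|$ makes the problem LP well-posed, with $\mu(\Omega_\psi(\epsilon))\le\epsilon/(2L)$ for all $\epsilon>0$.*

(ii) *Let $X$ and $S$ be as in Example 2.5, and suppose $\eta:=50L\sqrt{3+\log_2(1/(L\delta))}\le1$. Then some seminorm $\psi\le\eta\|\cdot\|$ makes the problem LP well-posed.*

*Proof.* Apply Theorem 3.2 with $c=1$, taking $r=\infty$ in (i) and $r=2$ in (ii). ∎

A sufficiently rich family of criteria absorbs the perturbation, so that the original problem is solvable.

**Corollary 3.4.** *Let $V$ be as in Theorem 3.2, and let $X_0=X_1$. Suppose that $\lambda\in C^{*0}$, a finite-dimensional subspace $E\subset X$ and $\eta\in(0,1]$ satisfy*
$$\lambda\circ T(x)+\{p\in X^*:\|p\|\le\eta,\ p|_E=0\}\subset\Lambda(x)\quad\forall x\in X_1.$$
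*If the scalar problem with data $(\lambda\circ T,S)$ is normalized and has a defect modulus with $25c\|\omega\|_r\le\eta$, then (GVQVI) has a solution.*

*Proof.* Apply Theorem 3.2 to the scalar problem, with $\psi$ vanishing on $E$. Every subgradient of $\psi$ has norm at most $\eta$ and vanishes on $E$. Now use Lemma 2.2(i). ∎

For example, the inclusion holds for $Y=\mathbb R\times X$, $C=\{(t,v):t\ge\|v\|\}$, $e=(1,0)$ and $T(x)=\{(u,\eta I):u\in T_0(x)\}$, where $T_0$ is any scalar operator.

## 4. Sharpness and Characterization of the Admissible Spaces

Fix a unit vector $u_0\in V$, and $x_0\in X$ with $\|x_0\|=\langle u_0,x_0\rangle=1$. In this section $(E_n)$ is chosen with $x_0\in E_0$.

Let $0<\eta<1$. We say that $S$ *resists* $(u_0,\eta)$ if there are no $x\in S(x)$ and $u\in X^*$ with $\|u-u_0\|\le\eta$ such that $x$ minimizes $u$ over $S(x)$. By Lemma 2.2(i), (GVQVI) then has no solution for any ordered space $Y$ and any operator whose criteria stay within $\eta$ of $u_0$. The constant operator $u_0$ satisfies (A2), and it satisfies (2.3) for every $\omega$.

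A *receding path* is a continuous map $\Gamma:[0,\infty)\to V$ with $\Gamma(t)\in B_n$ whenever $t\ge n$. Every sequence $v_n\in B_n$ generates one, by setting
$$\Gamma(n)=v_n/2,\qquad\Gamma(n+\tfrac12)=(v_n+v_{n+1})/2,$$
and interpolating linearly.

A *gauge* is a continuous nondecreasing function $N$ on $[0,\infty)$ with $N(t)\ge t+1$. Every locally bounded function on $[0,\infty)$ is dominated by a gauge. A sequence $(t_j)_{j\ge1}$ is *$N$-fast* if $t_1\ge N(0)$ and $t_{j+1}\ge N(t_j)$ for all $j$.

We use the following result of [21, Theorem 2.4]. A separable Banach space embeds isomorphically into $c_0$ if it has an equivalent norm whose dual norm satisfies, for some $\kappa>0$,
$$\limsup\|x_m\|\ge\|x\|+\kappa\limsup\|x_m-x\|\quad\text{whenever }x_m\rightharpoonup x.\tag{4.1}$$

**Lemma 4.1.** *Suppose that $V$ does not embed into $c_0$, and let $M>0$. Then there are receding paths $\Gamma_1,\Gamma_2,\dots$ and a gauge $N$ such that every $N$-fast sequence satisfies*
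$$\sup_k\Big\|\sum_{j\le k}\Gamma_j(t_j)\Big\|>M.$$

*Proof. Step 1: a derivation.* For a nonempty closed bounded symmetric convex set $W\subset V$, define
$$\Delta_W(p)=\lim_n\sup_{v\in B_n}d_W(p+v/2),\qquad W'=\{p:\Delta_W(p)=0\}.$$
The function $\Delta_W$ is even, convex and $1$-Lipschitz, and $\Delta_W\ge d_W$. So $W'$ is a closed symmetric convex subset of $W$.

Suppose $W'=W$. For $p\in W$ and $y\in X$ we have
$$\sigma_W(y)\ge\langle p,y\rangle+\tfrac12d_{E_n}(y)-\|y\|\sup_{v\in B_n}d_W(p+v/2).$$
Apply this to a sequence $x_m\rightharpoonup x$ and use Lemma 2.2(ii). Then let $n\to\infty$ and take the supremum over $p$. We obtain
$$\liminf\sigma_W(x_m)\ge\sigma_W(x)+\tfrac14\liminf\|x_m-x\|.$$
Passing to subsequences, we see that the equivalent dual norm $\|\cdot\|+\sigma_W$ satisfies (4.1). This is excluded, so $W'\neq W$.

Put $W_0=MB_V$ and $W_{\alpha+1}=W_\alpha'$, and take intersections at limit ordinals. These closed sets decrease strictly as long as they are nonempty. Since $V$ is separable, there is a first ordinal $\alpha_*$ with $W_{\alpha_*}=\emptyset$, and it is countable.

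*Step 2: the paths.* Let $\alpha<\alpha_*$ and $p\notin W_{\alpha+1}$, and put $\delta=\Delta_{W_\alpha}(p)/2>0$. By separation, there are $v_n\in B_n$ and $\xi_n\in B_X$ with
$$\langle p+v_n/2,\xi_n\rangle-\sigma_{W_\alpha}(\xi_n)>\delta.$$
Since $(v_n)$ is weakly null, we may pass to a subsequence such that
$$\xi_n\rightharpoonup\xi,\qquad\langle v_{n+1},\xi_n\rangle\to0,\qquad\langle v_n,\xi_{n+1}\rangle\to0.$$
Let $\Gamma$ be the path generated by $(v_n)$. Test with $\xi_n$ on $[n,n+\frac12]$ and with $\xi_{n+1}$ on $[n+\frac12,n+1]$. This gives
$$\liminf_{t\to\infty}d_{W_\alpha}(q+\Gamma(t))\ge\delta+\langle q-p,\xi\rangle\quad\forall q\in V.\tag{4.2}$$

For each $\alpha<\alpha_*$, select countably many points $p$ whose open balls of radius $\delta/4$ cover $V\setminus W_{\alpha+1}$. List all the corresponding paths as $\Gamma_1,\Gamma_2,\dots$, repeating each infinitely often.

*Step 3: induction.* We prove the following statement for every $\alpha\le\alpha_*$.

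> $P(\alpha)$: For every $j\ge0$ and every compact set $Q$ disjoint from $W_\alpha$, there is a gauge $N$ such that, for every $q\in Q$ and every $N$-fast sequence, one of the points $q+\sum_{i=1}^k\Gamma_{j+i}(t_i)$, $k\ge0$, lies outside $W_0$.

The statement $P(0)$ is trivial. At a limit ordinal, compactness shows that $Q$ already misses an earlier set of the family.

Assume $P(\alpha)$, and let $Q$ miss $W_{\alpha+1}$. The maximum of finitely many gauges is a gauge. We may therefore assume that $Q$ lies in the closure of one selected ball, with associated data $p,\delta,\xi,\Gamma$. Choose $l\ge2$ with $\Gamma_{j+l}=\Gamma$, and then $n$ with $l\,d_{E_n}(\xi)\le\delta/4$. For $q\in Q$ and $n\le t_1\le\dots\le t_{l-1}$, the point
$$q'=q+\sum_{i<l}\Gamma_{j+i}(t_i)$$
satisfies $|\langle q'-p,\xi\rangle|\le\delta/2$.

For each $m$, the points $q'$ with $t_{l-1}\le m$ form a compact set. The distances in (4.2) are $1$-Lipschitz in $q$. Hence there is a gauge $N^*$ with $N^*(0)\ge n$ such that, for all $N^*$-fast sequences,
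$$d_{W_\alpha}(q'+\Gamma(t_l))\ge\delta/4.$$
Let $Q_m$ be the closure of the set of these points $q'+\Gamma(t_l)$ with $t_l\le m$. It is compact and misses $W_\alpha$. So $P(\alpha)$ provides a gauge $N_m$ for $j+l$ and $Q_m$.

Choose a gauge $N\ge N^*$ with $N(t)\ge\max_{m\le t+1}N_m(t)$. If $(t_i)$ is $N$-fast and $m=\lceil t_l\rceil$, then $q'+\Gamma(t_l)\in Q_m$ and $(t_{l+i})_{i\ge1}$ is $N_m$-fast. This proves $P(\alpha+1)$.

The lemma is $P(\alpha_*)$ with $j=0$ and $Q=\{0\}$. ∎

The next lemma turns such paths into a constraint map. The $j$th path acts at a scale $\rho_j$, and the scales decrease geometrically. As a result, the displacements along the paths accumulate while their defects do not.

**Lemma 4.2.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing and let $R>0$. Put*
$$\gamma=\frac1{4+28R},\qquad\rho_j=2^{-j}\gamma/32\quad(j\ge1).$$
*Let $0<b_j\le\min\{R,\omega(\rho_j)/12\}$. Suppose that receding paths $\Gamma_j$ and a gauge $N$ satisfy*
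$$\sup_k\Big\|\sum_{j\le k}b_j\Gamma_j(t_j)\Big\|>2R\quad\text{for all $N$-fast sequences.}\tag{4.3}$$
*Then there are a set $X_1$ satisfying (A1) and a map $S$ satisfying the hypotheses of Proposition 2.4(ii) such that $S$ resists $(u_0,R/(32+R))$.*

*Proof. Step 1: a bounded field that stays away from zero.* Write $\tilde A_k=\sum_{j\le k}b_j\Gamma_j(t_j)$, with $\tilde A_0=0$. The sums $\tilde A_k$ that arise from fast sequences with $t_k\le m$ form a relatively compact set, since $k\le t_k$. After enlarging $N$, we may therefore assume that
$$\sup\{\langle\tilde A_k,\xi\rangle:\xi\in B_X\cap E_{\lfloor t_{k+1}\rfloor}\}\ge\|\tilde A_k\|-R/2\tag{4.4}$$
for every fast sequence and every $k$.

Give $\Sigma=[0,\infty)^{\mathbb N}$ the product topology. To $s\in\Sigma$ associate the fast sequence defined by $t_0=0$ and $t_j=\max\{s_j,N(t_{j-1})\}$. Let $\chi(t)=\min\{1,(t-1)_+\}$, and put
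$$\zeta_j=1-\chi\Big(\max_{k<j}\|\tilde A_k\|/R\Big),\qquad A_k(s)=\sum_{j\le k}\zeta_jb_j\Gamma_j(t_j).$$
Each $A_k$ is a continuous function of $s_1,\dots,s_k$. By (4.3), every $s$ has a neighborhood on which all but finitely many $\zeta_j$ vanish. So $A=\lim_kA_k$ is continuous. We claim that
$$\|A_k(s)\|\le3R,\qquad\|A(s)\|>R/2.\tag{4.5}$$

The weights $\zeta_j$ are nonincreasing and $\zeta_1=1$. By Abel summation, $A_k$ is a convex combination of sums $\tilde A_j$ with $\zeta_j>0$. Each of these has norm at most $2R+b_j$, which gives the first bound. For the second, let $k$ be the first index with $\|\tilde A_k\|>R$. Then $A_k=\tilde A_k$, and $A-A_k$ vanishes on $E_{\lfloor t_{k+1}\rfloor}$. So (4.4) applies.

*Step 2: the parameters of a point.* For $x\in X$, define $\tau(x)\in\Sigma$ by
$$\tau_j(x)=\sup_{t\ge0}\,(t+1)\,\chi\big(|\langle\Gamma_j(t),x\rangle|/\rho_j\big).$$
This is finite because $\langle\Gamma_j(t),x\rangle\to0$ as $t\to\infty$. By the definition,
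$$|\langle\Gamma_j(t),x\rangle|\le2\rho_j\quad\text{for }t\ge\tau_j(x).\tag{4.6}$$
Moreover,
$$\tau_j(x_n)\to\tau_j(x)\quad\text{if }x_n\rightharpoonup x\text{ and }\limsup\|x_n-x\|<\rho_j.\tag{4.7}$$
Indeed, for large $n$ the suprema may be restricted to one compact interval. On that interval $\Gamma_j$ has compact range, so $\langle\Gamma_j(t),x_n-x\rangle\to0$ uniformly.

*Step 3: a convex function with prescribed derivative.* Put $a_j=b_j\rho_j$ and
$$\delta_j(s,x)=\min\Big\{1,\max_{i\le j}|s_i-\tau_i(x)|\Big\}.$$
Define
$$\Theta_k(s,x)=\langle A_k(s),x\rangle-2\sum_{j>k}a_j(1-\delta_j(s,x))+\sum_{j\ge1}a_j\delta_j(s,x),$$
$$\pi(s,x)=\sup_{k\ge0}\Theta_k(s,x),\qquad\phi_x(y)=\sup_{s\in\Sigma}\big[\langle A(s),y\rangle-\pi(s,x)\big].$$
The function $\phi_x$ is convex and weak\* lower semicontinuous. It is invariant under translation by multiples of $x_0$.

Letting $k\to\infty$ gives $\pi(s,x)\ge\langle A(s),x\rangle+\sum_ja_j\delta_j(s,x)$. At $s=\tau(x)$, (4.6) gives $\pi(\tau(x),x)=\langle A(\tau(x)),x\rangle$. Hence
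$$\langle A(\tau(x)),y-x\rangle\le\phi_x(y)\le\sup_s\Big[\langle A(s),y-x\rangle-\sum_ja_j\delta_j(s,x)\Big].\tag{4.8}$$
The last sum is the distance from $s$ to $\tau(x)$ in a metric for the topology of $\Sigma$. Since $A$ is bounded and continuous, (4.8) shows that $\phi_x$ is Fréchet differentiable at $x$, with derivative $A(\tau(x))$.

*Step 4: dependence on $x$.* Assume (2.2), and put $\theta=\rho\,\omega(\rho)/2$. We have
$$3\sum_{\rho_j\le\rho}a_j\le\theta.$$
Together with (4.7), this shows that replacing $x$ by $x_n$ changes the two sums in $\Theta_k$ by at most $\theta+o(1)$ in total, uniformly in $s$ and $k$.

For fixed $s$ there are only finitely many vectors $A_k(s)$. Thus $\limsup\pi(s,x_n)\le\pi(s,x)+\theta$, and consequently
$$\phi_x(y)\le\liminf\phi_{x_n}(y_n)+\theta\quad\text{whenever }y_n\rightharpoonup y.\tag{4.9}$$

Next we show that every sequence $(s^n)$ in $\Sigma$ satisfies
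$$\limsup\,[\pi(s^n,x)-\pi(s^n,x_n)]\le\theta.\tag{4.10}$$
Passing to a subsequence, we may assume that each coordinate of $s^n$ converges in $[0,\infty]$.

If all the limits are finite, then for large $n$ the vectors $A_k(s^n)$, $k\ge0$, lie in one compact set. Hence $\sup_k|\langle A_k(s^n),x_n-x\rangle|\to0$, which gives (4.10).

Otherwise let $l+1$ be the first coordinate that tends to infinity. For $k>l$, the vector $A_k(s^n)-A_l(s^n)$ has norm at most $6R$ and vanishes on $E_{\lfloor s^n_{l+1}\rfloor}$. Also $\delta_j(s^n,x)=1$ for all $j>l$ once $n$ is large. Therefore
$$\pi(s^n,x)=\max_{k\le l}\Theta_k(s^n,x)+o(1).$$
For $k\le l$, the vectors $A_k(s^n)$ converge in norm. Thus
$$\max_{k\le l}\Theta_k(s^n,x)\le\pi(s^n,x_n)+\theta+o(1),$$
and (4.10) follows again.

Applying (4.10) to near-maximizers in the definition of $\phi_{x_n}(y)$, we get
$$\limsup\phi_{x_n}(y)\le\phi_x(y)+\theta\quad\forall y\in X.\tag{4.11}$$

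*Step 5: the constraint map.* Let $Py=y-\langle u_0,y\rangle x_0$. This is a weak\* continuous projection of norm at most $2$ onto $H=\ker u_0$. Put $\beta=R/16$ and
$$X_1=\{y:\|Py\|\le\gamma,\ |\langle u_0,y\rangle|\le1/4\},\qquad h_x(y)=\phi_x(y)+3\beta\|Py\|,$$
$$S(x)=\{y\in X_1:\langle u_0,y\rangle\ge h_x(y)\}.$$
Condition (A1) holds. By (4.5) and (4.8), $|h_x(y)|\le7R\gamma<1/4$ for $x,y\in X_1$. So $S(x)$ is nonempty, convex and weak\* closed. Moreover, any $y\in X_1$ is brought into $S(x)$ by adding $(h_x(y)-\langle u_0,y\rangle)_+x_0$. Hence (4.11) gives (M1), and (4.9) gives (M2).

*Step 6: there is no solution.* Suppose that $x\in S(x)$ minimizes $u$ over $S(x)$, where $\|u-u_0\|\le\eta:=R/(32+R)$. Dividing $u$ by $\langle u,x_0\rangle>0$, we may write it as $u_0+w$, with
$$\langle w,x_0\rangle=0,\qquad\|w\|\le\frac{2\eta}{1-\eta}=\beta.$$
Compare $x$ with the points $y+h_x(y)x_0\in S(x)$, where $y\in H$ and $\|y\|\le\gamma$. We find that $Px$ minimizes $\phi_x+w+3\beta\|\cdot\|$ over this ball of $H$.

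The derivative of $\phi_x$ at $Px$ is $\bar a=A(\tau(x))$. By (4.6),
$$|\langle\bar a,Px\rangle|=|\langle\bar a,x\rangle|\le2\sum_ja_j\le\beta\gamma.$$
If $\|Px\|=\gamma$, differentiating toward $0$ gives $3\beta\gamma\le-\langle\bar a+w,Px\rangle\le2\beta\gamma$, which is false. So $Px$ is an interior minimizer, and $\|(\bar a+w)|_H\|\le3\beta$. Since $\bar a=\bar a\circ P$, we obtain $\|\bar a\|\le8\beta=R/2$. This contradicts (4.5). ∎

**Theorem 4.3.** *Let $V$ contain a subspace isomorphic to $\ell_r$, where $1<r<\infty$, and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. In each of the following cases there is a normalized scalar problem with $T\equiv u_0$ and defect modulus $\omega$ whose constraint map satisfies (M1) and (M2) and resists $(u_0,\eta)$.*

(a) *$\|\omega\|_r=\infty$, and $\eta\in(0,1)$ is arbitrary.*

(b) *$\|\omega\|_r\le1$, the modulus is doubling in the sense that $\omega(2\rho)\le2\omega(\rho)$ for $\rho\le1/2$, and $\eta=c'\|\omega\|_r$. Here $c'>0$ depends only on $V$ and $r$.*

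*Proof.* Choose successive blocks $v_n\in B_n$ in the copy of $\ell_r$ such that
$$\Big\|\sum\nu_nv_n\Big\|\ge c_1\|\nu\|_{\ell_r}$$
for all finitely supported $\nu$, where $c_1\in(0,1]$. Split $(v_n)$ into infinitely many disjoint subsequences, and let $\Gamma_j$ be the path generated by the $j$th one. Each $\Gamma_j(t)$ has a coefficient equal to $1/2$. So (4.3) holds, for any gauge, as soon as
$$\|(b_j)\|_{\ell_r}>4R/c_1.\tag{4.12}$$

(a) Choose $R$ with $R/(32+R)\ge\eta$, and put $b_j=\min\{R,\omega(\rho_j)/12\}$. Then $\|(b_j)\|_{\ell_r}=\infty$, so Lemma 4.2 applies.

(b) Choose an integer $J$ with $J^{1/r}>4/c_1$. Put
$$R=c_12^{-J-18}\|\omega\|_r,\qquad b_j=\min\{R,2^{-15}\omega_{j-1}\}.$$
Since $R\le1$, we have $\rho_j\ge2^{-j-10}$. The doubling condition then gives $b_j\le\omega(\rho_j)/12$.

If $b_J=R$, then $b_1=\dots=b_J=R$, and (4.12) holds. Otherwise $2^{-15}\omega_0<2^JR$. In that case $b_j\ge2^{-J-15}\omega_{j-1}$ for all $j$, and (4.12) holds again. Lemma 4.2 applies, and $R/(32+R)\ge R/33$. ∎

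**Theorem 4.4.** *For a nonzero Banach space $V$ with separable dual $X$, the following are equivalent.*

(a) *$V$ is isomorphic to a subspace of $c_0$.*

(b) *There is $\kappa>0$ with the following property. Every normalized (GVQVI) in $X$ with $X_0=X_1$ and a constant defect modulus $L\le1/\kappa$ admits a seminorm $\psi\le\kappa L\|\cdot\|$ for which (GVQVI)$_\psi$ is LP well-posed.*

(c) *There are a unit vector $u_0\in V$ and numbers $L>0$ and $\eta\in(0,1)$ with the following property. On no set satisfying (A1) does a constraint map with nonempty weak\* closed convex values, satisfying (M1) and (M2) with $\omega\equiv L$, resist $(u_0,\eta)$.*

*Proof.* If (a) holds, then $V$ is asymptotically $\infty$-smooth, and Theorem 3.2 gives (b).

If (b) holds, apply it to $T\equiv u_0$ with $L=1/(2\kappa)$, using Proposition 2.4(ii). A solution of the perturbed problem minimizes $u_0+p$ over its own constraint set for some $p$ with $\|p\|\le1/2$. So (c) holds with $\eta=1/2$.

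Suppose that (a) fails, and let $u_0$, $L$ and $\eta$ be given. Choose $R$ with $R/(32+R)\ge\eta$, and put $b_j=b:=\min\{R,L/12\}$ for all $j$. Lemma 4.1 with $M=2R/b$ gives (4.3). Lemma 4.2 with $\omega\equiv L$ then produces a constraint map that resists $(u_0,\eta)$. So (c) fails. ∎

**Remark 4.5.** Let $1<p<\infty$ and $q=p/(p-1)$. Theorems 3.2 and 4.3 apply with the same exponent in the following spaces:

- $X=\ell_p$, with $r=q$;
- $X=L_p[0,1]$, with $r=\min\{q,2\}$, since $L_q[0,1]$ contains both $\ell_q$ and $\ell_2$.

In these spaces, problems whose modulus is a small multiple of $\omega$ can always be made well-posed by a small perturbation if and only if
$$\int_0^1\omega(\rho)^r\,\frac{d\rho}{\rho}<\infty.$$
For doubling moduli with $\|\omega\|_r$ small, the size of the perturbation needed in the worst case is of order $\|\omega\|_r$. In a separable infinite-dimensional Hilbert space, for instance, the modulus $(\log(2/\rho))^{-a}$ is admissible exactly when $a>1/2$.

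**Remark 4.6.** No infinite-dimensional reflexive space embeds into $c_0$. So Theorem 4.4 shows that Mosco's existence theorem is unstable in every separable infinite-dimensional reflexive space. An arbitrarily small linear error in his hypothesis can destroy solvability for all operators whose criteria lie within a prescribed distance $\eta<1$ of $u_0$. In a Hilbert space this includes the strongly monotone operator $x\mapsto u_0+\eta x$.

**Remark 4.7.** The seminorm in Theorem 3.2 depends on the problem, and the theorem does not assert that the unperturbed problem is solvable. The counterexamples satisfy the Mosco-type estimates (M1) and (M2). We do not claim that they are Lipschitz in the Hausdorff metric, and the converse results are not asserted for that smaller class.
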